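# Exact Bias Correction for General Adjustment of Randomized Controlled Trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freedman objected that covariate adjustment forfeits the unbiasedness conferred by randomization. Chang, Middleton and Aronow answered him for two least squares estimators, removing their bias exactly at no first-order cost. We ask when this can be done for an arbitrary estimator. We give a single correction that uses the estimator as a black box and is exactly unbiased in every completely randomized experiment. It has no first-order variance cost when the bias is locally constant and the interactions among outcomes decay at a specified geometric rate. These conditions hold for every uniformly asymptotically linear estimator, and more generally for every estimator with a uniform, centered Hoeffding expansion of finite order. The geometric rate is sharp up to a constant factor. We construct an estimator with bias $O(n^{-3/4})$ over all bounded populations that is almost error-free on a class where every exactly unbiased estimator has worst-case variance of order at least $1/n$.

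## 1 Introduction

In a randomized controlled trial, the difference in means is unbiased for the average treatment effect (ATE) whatever the outcomes are. Adjusted estimators are often more precise, but most lose this guarantee. Freedman made the point for linear regression [Fre08a] and for logistic regression [Fre08b]. Lin [Lin13] answered his objections about efficiency and standard errors. Chang, Middleton and Aronow [CMA21] then answered the objection about bias, for least squares with a fixed number of covariates.

Their correction rests on the algebra of least squares, which splits the bias into observable terms and estimable moments. Freedman's objection applies equally to generalized linear models, calibration steps and machine learning, where no such split is available. Two questions remain:

1. Can an arbitrary estimator be made exactly unbiased without losing its precision?
2. In particular, can a bias that is uniformly negligible always be removed at negligible cost?

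Most of the literature builds particular unbiased estimators by keeping a subject's data out of the prediction used for that subject [AM13, WGB18, SZ20, AGJJ25, LSLD25]. Spiess [Spi25] characterizes unbiased estimators as leave-out adjustments. Zhao et al. [ZWR+26] jackknife generalized linear models, obtaining exact unbiasedness under Bernoulli assignment and approximate unbiasedness under complete randomization. With many covariates, Lei and Ding [LD21] remove the leading bias of least squares. Chiang, Matsushita and Otsu [CMO23] give an exact correction and caution that it can inflate the variance. These results concern estimators of a prescribed form, and do not say whether a given estimator has an equally precise unbiased counterpart. Karwa and Airoldi [KA26] show that unbiasedness can raise the minimax risk under interference. Without interference they find no first-order gap over all bounded populations.

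The main contribution of this paper is to answer both questions under complete randomization. The answer to the first is yes under a regularity condition that makes no reference to covariates, models or fitting methods (Theorem 4.2). The correction masks a small random fraction of the outcomes, reshuffles treatment labels among the masked subjects, and extrapolates to the case in which everyone is reshuffled. The answer to the second question is no (Theorem 5.1). The counterexample satisfies all of our assumptions except that one geometric rate is multiplied by a constant.

Several ingredients have precedents. The extrapolation is in the spirit of the jackknife and of simulation-extrapolation [CS94]. Park and Wager [PW26] use partial rerandomization, with recomputation after dropping subjects, to estimate variances. For independent sampling, Klaassen [Kla87] showed that an influence function can be recovered from a locally asymptotically linear estimator. The counterexample uses secret sharing [Sha79] and the consistency checks of [BGW88, IKOS07].

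These are first-order results. The extrapolation weights can be large, we give no data-driven choice of tuning parameters, and we make no claim about precision in small samples. The counterexample is artificial, and its purpose is to show what a general theorem must assume.

Section 2 gives the setting and assumptions. Section 3 characterizes the bias, Section 4 presents the correction, and Section 5 presents the counterexample. All proofs are in the appendix.

## 2 Setting, Assumptions and Notations

Subject $i=1,\dots,n$ has fixed potential outcomes $a_i$ and $b_i$. We call $y=(a_i,b_i)_{i\le n}$ the population. The assignment $T\in\{0,1\}^n$ is uniform among vectors with $n_A$ ones, where $0<n_A<n$. Write $n_B=n-n_A$, $p=n_A/n$ and $[A]=\{i:T_i=1\}$. We observe $Y_i=T_ia_i+(1-T_i)b_i$. The ATE is $\tau=\bar a-\bar b$, and the difference in means is $D=\bar a_A-\bar b_B$.

An estimator $\hat\tau$ is any real function of $(T,Y)$. It may depend in any way on fixed covariates, which we suppress. Its *adjustment* is $\hat\tau-D$. Its bias is $\mathrm{Bias}(y)=\mathbf E[\hat\tau-D]$. Throughout, $\|\cdot\|$ is the $L^2$ norm.

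**Masking.** For a set $M$ of subjects, let $F(T,M)$ be the adjustment computed after replacing $Y_i$ by zero for each $i\in M$. Fix a rate $t\in(0,1/2]$. Let $M$ contain each subject independently with probability $t$, independently of $T$.

There is an equivalent description. Form the *masked population* $y^\omega$ by replacing each of the $2n$ potential outcomes by zero independently with probability $t$. Let $M$ be the set of subjects whose revealed outcome was replaced. Then $(T,M)$ has the law above, and $F(T,M)$ is the adjustment in the population $y^\omega$. Put

$$\mu_t=\mathbf E F(T,M)=\mathbf E_\omega\mathrm{Bias}(y^\omega),\qquad \beta_t^2=\mathrm{Var}_\omega\,\mathrm{Bias}(y^\omega).$$

Let $\chi_i=(t-1\{i\in M\})/\sqrt{t(1-t)}$ and $\chi_J=\prod_{i\in J}\chi_i$. The $\chi_J$ form an orthonormal basis for functions of $M$, so

$$F(T,M)=\sum_J\chi_J(M)f_J(T).$$

The coefficient $f_J$ measures the interaction among the outcomes of the subjects in $J$. Define

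$$F_0=f_\emptyset-\mu_t,\qquad F_m=\sum_{|J|=m}\chi_Jf_J\quad(m\ge1),\qquad W_d(t)=\sum_{m\ge d}\|F_m\|^2 .$$

Exact unbiasedness will require no assumptions. Statements about precision refer to classes $\mathcal Y_n$ of populations, and suprema below are over $y\in\mathcal Y_n$. Fix any $t_0\in(0,1/2]$.

**Assumption 1 (Group sizes).** $n_A/n\to p_A\in(0,1)$.

**Assumption 2 (Bounded second moments).** $\sup n^{-1}\sum_i(a_i^2+b_i^2)=O(1)$.

**Assumption 3 (Locally constant bias).** For each $t\in(0,t_0]$, $\sup n\beta_t^2\to0$.

**Assumption 4 (Decay of interactions).** For each $t\in(0,t_0]$ there is $C_t<\infty$ such that

$$\limsup_n\,\sup\, nW_d(t)\le C_t\,t^d\qquad\text{for every }d\ge0.$$

**Assumption 5 (Continuity).** $\lim_{t\to0}\limsup_n\sup n\,\mathrm{Var}\{f_\emptyset(T)-F(T,\emptyset)\}=0$.

Assumption 3 holds if the bias is uniformly $o(n^{-1/2})$ on masked populations. It also allows a large bias that varies little between masks. When $W_0(t)=O(1/n)$, Assumption 4 holds for every estimator that is a polynomial of bounded degree in the outcomes, such as least squares or ridge regression with any number of covariates. Theorem 3.2 gives a second sufficient condition. Assumption 5 says that masking a vanishing fraction of outcomes has a vanishing effect, and is needed only for the stronger of our two conclusions.

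Finally, let $\pi_d$ be the minimum of $\mathbf P(T_J=z)$ over $|J|\le d$ and $z\in\{0,1\}^J$. Under Assumption 1, $\liminf_n\pi_d>0$ for each fixed $d$.

## 3 Bias Characterization

The first result identifies the part of the adjustment that makes the bias vary.

**Theorem 3.1.** *For every estimator and population,*

$$\beta_t^2=\sum_{J\ne\emptyset}\ \sum_{z\in\{0,1\}^J}\big(\mathbf E[f_J1\{T_J=z\}]\big)^2 .$$

*Consequently $\beta_t^2\le W_1(t)$, and for $d\le\min(n_A,n_B)$,*

$$\sum_{1\le|J|\le d}\big\|\mathbf E[f_J\mid T_J]\big\|^2\le\beta_t^2/\pi_d .$$

*Moreover, every statistic $G(T,M)$ satisfies $\mathbf E\{G-\mathrm{Bias}(y^\omega)\}^2\ge\min(p,1-p)\,\beta_t^2$.*

By the last statement, Assumption 3 is necessary for any method to estimate the bias of the masked populations with mean squared error $o(1/n)$.

The next result connects Assumption 4 to the usual expansions of design-based theory, which are polynomials in the assignment.

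**Theorem 3.2.** *Let $1\le d<\min(n_A,n_B)$. Let $e_d(y)$ be the $L^2$ distance from $\hat\tau$, in population $y$, to the polynomials of degree at most $d$ in $T$. Then*

$$W_{d+1}(t)\le 2^{d+1}\pi_{d+1}^{-1}\,\mathbf E_\omega\, e_d(y^\omega)^2 .$$

## 4 Bias Corrections for General Estimators

If we could redraw the whole assignment and recompute the adjustment, its average would be the bias. We cannot, because the new outcomes are unobserved. We can, however, reassign masked subjects, whose outcome is zero in either arm.

For $\rho\in[1-t,1]$, proceed as follows.

1. Draw the mask $M$.
2. Form $R\subseteq M$ by keeping each member independently with probability $(1-\rho)/t$.
3. Permute the entries of $T$ in $R$ uniformly at random, and call the result $T^\rho$.

For a function $G$ of $(T,M)$, define

$$S_\rho G=\mathbf E[G(T^\rho,M)\mid T].$$

Since $T^\rho$ and $T$ agree outside $M$, the statistic $S_\rho F$ is computable from the data. In particular $S_1F=f_\emptyset$.

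Reshuffling everyone would correspond to $\rho=0$, and we extrapolate to that value. For each $k\ge1$, Appendix A.1 gives explicit nodes $\rho_1,\dots,\rho_k\in[1-t,1]$ and weights $c_1,\dots,c_k$ summing to one. They depend only on $t$ and $k$. Set

$$\widehat{\mathrm{Bias}}=\sum_{j=1}^kc_jS_{\rho_j}F,\qquad \hat\tau^*=D+S_1F-\widehat{\mathrm{Bias}} .$$

Let $\Lambda=\sum_j|c_j|$. Appendix A.1 also defines a constant $\gamma=\gamma(t,k)$, which tends to zero geometrically in $k$.

**Theorem 4.1.** *For every estimator, population, $t$ and $k$,*

$$\mathbf E\hat\tau^*=\tau .$$

*Moreover, for every $d\le\min(n_A,n_B)$,*

$$\|\widehat{\mathrm{Bias}}-\mu_t\|\le\sum_{m=0}^d\Big\{\gamma\Big(\frac{1-t^2}{t}\Big)^{m/2}+\epsilon_n\Big\}\|F_m\|+\Lambda\Big\{\frac{\beta_t^2}{\pi_d}+W_{d+1}(t)\Big\}^{1/2}.$$

*Here $\epsilon_n$ depends only on $(n,n_A,t,k,d)$. Under Assumption 1 it tends to zero for fixed $t,k,d$.*

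Our main result follows by letting the masking rate vanish slowly.

**Theorem 4.2.** *Under Assumptions 1–4 there are sequences $t_n\to0$ and $k_n$ such that the exactly unbiased estimator $\hat\tau^*$ satisfies, uniformly on $\mathcal Y_n$,*

$$\{\mathrm{Var}_y\,\hat\tau^*\}^{1/2}\le\{\mathbf E_\omega\mathrm{Var}_{y^\omega}\,\hat\tau\}^{1/2}+o(n^{-1/2}),$$

*where $\omega$ has rate $t_n$. If Assumption 5 also holds, the sequences can be chosen so that*

$$\sup_{y\in\mathcal Y_n}n\,\mathbf E\big[\hat\tau^*-\{\hat\tau-\mathrm{Bias}(y)\}\big]^2\to0 .$$

Thus $\hat\tau^*$ behaves to first order as if the true bias had been subtracted.

**Corollary 4.1.** *Let Assumptions 1 and 2 hold, and let $\mathcal Y_n$ be closed under replacing entries by zero. Suppose that, for a fixed $d$, each $y\in\mathcal Y_n$ has a polynomial $g_y(T)$ of degree at most $d$ with*

$$\mathbf Eg_y=0,\qquad \sup n\|g_y\|^2=O(1),\qquad \sup n\|\hat\tau-\tau-g_y\|^2\to0 .$$

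*Then, for suitable $t_n$, $k_n$ and $\delta_n\to0$, uniformly on $\mathcal Y_n$,*

$$n\mathrm{Var}_y\,\hat\tau^*\le\max\{n\mathrm{Var}_{y'}\,\hat\tau:\ y'\in\mathcal Y_n\text{ differs from }y\text{ in at most }\delta_nn\text{ entries}\}+o(1).$$

*If also $n\|g_y-g_{y'}\|^2\to0$ whenever $y,y'\in\mathcal Y_n$ differ in $o(n)$ entries, then $\sup n\|\hat\tau^*-\hat\tau\|^2\to0$.*

The case $d=1$ is asymptotic linearity. The coefficients of $g_y$ may depend on the whole population, and the analyst need not know them.

Many estimators are known to have expansions only in probability. For these we truncate the adjustment before correcting it.

**Corollary 4.2.** *Consider one sequence of populations under Assumption 1. Suppose that for each $t\in[0,t_0]$, with $M=\emptyset$ when $t=0$,*

$$F(T,M)=L_t+o_p(n^{-1/2}),\qquad L_t=\frac1n\sum_i(T_i-p)m_{i,t},$$

*where the $m_{i,t}$ are nonrandom and satisfy*

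$$\frac1n\sum_im_{i,0}^4=O(1),\qquad \lim_{t\to0}\limsup_n\frac1n\sum_i(m_{i,t}-m_{i,0})^2=0 .$$

*Apply the correction to the adjustment truncated at $\pm\lambda_n/\sqrt n$. For suitable $\lambda_n,t_n,k_n$, the result is exactly unbiased and $n\|\hat\tau^*-D-L_0\|^2\to0$. In particular, $\sqrt n(\hat\tau^*-\hat\tau)\to_p0$.*

**Remark 1.** Corollary 4.2 covers both estimators of [CMA21] under their assumptions, since masking multiplies the limiting slopes by $1-t$.

It also covers logistic and Poisson standardization [Fre08b, GB23], with separate fits in each arm. Take a fixed number of bounded covariates $\mathbf z_i$ including an intercept, a nonsingular limiting Gram matrix, and bounded population coefficients. With inverse link $g$, the adjustment is

$$-\sum_i(T_i-p)\Big\{\frac{g(\mathbf z_i'\hat\theta_A)}{n_A}+\frac{g(\mathbf z_i'\hat\theta_B)}{n_B}\Big\}.$$

Let $\theta_t$ be the population fit to $(1-t)a$. Local strong concavity gives $\theta_t=\theta_0+O(t)$. The average masked score at $\theta_t$ has mean zero and variance $O(1/n)$, so $\hat\theta_A=\theta_t+O_p(n^{-1/2})$. Arm $B$ is the same, and a Taylor expansion gives the required $L_t$. Since the limit distribution is unchanged, existing standard errors remain asymptotically valid.

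**Remark 2.** Suppose that $W_0(t)=O(1/n)$ and that the adjustment is stable, in the sense that $n\|F(T,M)-F(T,M')\|^2\to0$ for independent masks. Then $nW_1(t)\to0$, so Assumptions 3 and 4 both hold. In this case the correction removes even a bias that exceeds the standard error.

**Remark 3.** Replacing each $S_\rho F$ by an average over any number of simulated draws preserves exact unbiasedness. The added variance vanishes as the number of draws grows.

## 5 A Negligible Bias That Is Costly to Correct

One might expect a uniformly negligible bias to make Assumption 4 unnecessary. It does not.

**Theorem 5.1.** *Let $n$ run through the multiples of $10$, with $n_A=n/5$. There are estimators $\hat\tau$, classes $\mathcal Y_n\subset[-2,2]^{2n}$ and absolute constants $c,C,t_0>0$ with the following properties for large $n$.*

*(a) $|\mathrm{Bias}(y)|\le Cn^{-3/4}$ for every $y\in[-2,2]^{2n}$.*

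*(b) On $\mathcal Y_n$, $|\hat\tau-\tau|\le n^{-2}$ for every assignment. After masking at any rate $t\le t_0$, the mean squared error, averaged over masks, is at most $\{Ct+o(1)\}/n$.*

*(c) Assumptions 1, 2, 3 and 5 hold. In place of Assumption 4, for every $t\le t_0$ and $d\ge0$,*

$$\limsup_n\,\sup\,nW_d(t)\le C(Ct)^d .$$

*(d) Every estimator $\tilde\tau$ that is exactly unbiased on $[-2,2]^{2n}$ has $\max_{y\in\mathcal Y_n}\mathrm{Var}_y\,\tilde\tau\ge c/n$.*

So if $t^d$ is replaced by $(Ct)^d$ in Assumption 4, both conclusions of Theorem 4.2 fail for every possible correction. We have not determined the best constant.

In the construction, each $a_i$ is nearly $\pm1$. The low-order digits of the outcomes hold a certificate that these signs sum to zero. The estimator checks the certificate on the treated subjects and reports zero if it passes. A population far from balance almost always fails the check, so the bias is uniformly small.

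The certificate, however, says nothing more about the individual signs. Its appearance on any treated set can be simulated for a slightly unbalanced population, consistently across treated sets. An exactly unbiased estimator is forced to remain unbiased under this simulation, which gives the variance bound.

## A Proofs

### A.1 Constants

For $j=0,\dots,k$ let

$$\rho_j=1-\frac{t(k+j)}{2k},\qquad w(\rho)=\frac{(1+t)\rho}{t+\rho},\qquad w_j=w(\rho_j).$$

Then $0<w_k<\dots<w_0<1$, and $w_0$ depends only on $t$. Define

$$c_j=\prod_{\substack{1\le l\le k\\ l\ne j}}\frac{w_l}{w_l-w_j}\ \prod_{l=1}^{k-1}(1-w_lw_j)\quad(1\le j\le k),\qquad \gamma=\frac{w_0^k}{1-w_0}.$$

Write $S=\sum_jc_jS_{\rho_j}$.

### A.2 Auxiliary Lemmas

**Lemma A.1.** *Let $\Omega=\{\rho\in\mathbb C:|\rho|^2+|1-\rho|^2/(1+t)\le1\}$. Then $\sum_jc_j=1$, and every polynomial $\phi$ satisfies*

$$\Big|\sum_jc_j\phi(\rho_j)-\phi(0)\Big|\le\gamma\sup_\Omega|\phi| .$$

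*Proof.* Expanding the inequality $|w(\rho)|^2\le1$ shows that it defines $\Omega$. Thus $\rho(w)=tw/(1+t-w)$ maps the closed unit disc analytically onto $\Omega$. Let

$$\Phi(w)=\prod_{l=1}^k\frac{w_l}{w_l-w}\prod_{l=1}^{k-1}(1-w_lw).$$

By the residue theorem,

$$\frac1{2\pi i}\oint_{|w|=1}\phi(\rho(w))\Phi(w)\frac{dw}{w}=\phi(0)-\sum_jc_j\phi(\rho_j).$$

On the unit circle $|1-w_lw|=|w_l-w|$, so $|\Phi|\le\gamma$. This proves the bound. For $\phi=1$, the integrand has no pole outside the disc and is $O(|w|^{-2})$ at infinity, so the integral is zero. ∎

Let $V_m$ be the space of functions $\sum_{|J|=m}\chi_Jg_J(T)$ with $\mathbf E[g_J\mid T_J]=0$ for every $J$. In particular, $V_0$ consists of the mean-zero functions of $T$. Let $P_m$ be the orthogonal projection of $L^2(T,M)$ onto $V_m$.

**Lemma A.2.** *Under Assumption 1, for fixed $t,k,m$,*

$$\limsup_n\|SP_m\|_{\mathrm{op}}\le\gamma\{(1-t^2)/t\}^{m/2}.$$

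*Proof.* We use a standard fact [Dia88, Fil16]. Under permutations of the subjects, $L^2(T)$ is an orthogonal sum of pairwise inequivalent irreducible subspaces, indexed by $\nu=0,\dots,\min(n_A,n_B)$. The $\nu$th subspace contains

$$h_\nu=\prod_{l=1}^\nu(T_{2l-1}-T_{2l}).$$

The self-adjoint operator $SP_mS^*$ commutes with permutations. By Schur's lemma it is scalar on each of these subspaces. Hence

$$\|SP_m\|_{\mathrm{op}}=\max_\nu\frac{\|P_mS^*h_\nu\|}{\|h_\nu\|}.$$

Given $M$, the pair $(T,T^\rho)$ is exchangeable. Therefore $S_\rho^*h=\mathbf E[h(T^\rho)\mid T,M]$.

*Large $\nu$.* Averaging over permutations of $R$ is a contraction. It annihilates $h_\nu$ if $R$ contains one of the pairs $\{2l-1,2l\}$. At each node, $R$ contains the subjects independently with probability $1-\rho_j\ge t/2$. Jensen's inequality gives

$$\|S^*h_\nu\|\le\Lambda(1-t^2/4)^{\nu/2}\|h_\nu\|.$$

This is at most $\gamma\|h_\nu\|$ for all $\nu$ beyond some $\nu_0$ that does not depend on $n$. That suffices, since $(1-t^2)/t\ge1$.

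*Fixed $\nu\le\nu_0$.* Put $\eta_I=\prod_{i\in I}(T_i-p)$. Then $h_\nu=\sum_I\pm\eta_I$, summed over the $2^\nu$ sets $I$ that contain one member of each pair.

In probability, $|R|\to\infty$ and the treated fraction in $R$ differs from $p$ by $o(1)$. The permuted entries on $I\cap R$ are drawn without replacement from those in $R$. By bounded convergence, with errors measured in $L^2$,

$$\mathbf E[\eta_I(T^\rho)\mid T,M,R]=\eta_I1\{I\cap R=\emptyset\}+o(1).$$

With $\kappa=\sqrt{(1-t)/t}$,

$$\mathbf P(I\cap R=\emptyset\mid M)=\prod_{i\in I}\Big(1-\frac{1-\rho}t1\{i\in M\}\Big)=\prod_{i\in I}\{\rho+(1-\rho)\kappa\chi_i\}.$$

Up to $o(1)$, the part of $S^*h_\nu$ of degree $m$ in the $\chi_i$ is therefore zero if $\nu<m$. Otherwise it is

$$\kappa^m\Big\{\sum_jc_j\rho_j^{\nu-m}(1-\rho_j)^m\Big\}\sum_I\pm\eta_I\sum_{J\subseteq I,\ |J|=m}\chi_J. \tag{1}$$

If $\nu=m$, each term in (1) is $\chi_I$ times a function of $T_I$, so $P_m$ annihilates (1).

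Suppose $\nu>m$. Any fixed number of coordinates of $T$ are asymptotically independent, so distinct $\eta_I$ are asymptotically orthogonal, and $\|h_\nu\|$ has a positive limit. The norm of (1), divided by $\|h_\nu\|$, thus tends to

$$\kappa^m\Big|\sum_jc_j\phi(\rho_j)\Big|,\qquad \phi(\rho)=\binom\nu m^{1/2}\rho^{\nu-m}(1-\rho)^m .$$

We have $\phi(0)=0$. On $\Omega$ the binomial theorem gives

$$|\phi(\rho)|^2\le(1+t)^m\Big\{|\rho|^2+\frac{|1-\rho|^2}{1+t}\Big\}^\nu\le(1+t)^m .$$

Lemma A.1 completes the proof. ∎

The next lemma is a version of the constructions in [BGW88, IKOS07]. We include a direct proof.

**Lemma A.3.** *Let $\mathcal X$ be a finite set of words $x=(x_1,\dots,x_n)$, and let $r\ge1$. There are finite label sets, a randomized encoding of each $x\in\mathcal X$ as $n$ labels, and checks on single labels and pairs of labels, with the following properties. Every label displays a letter.*

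*(i) In an encoding of $x$, label $j$ displays $x_j$, and all checks pass.*

*(ii) If arbitrary labels on a set $H$ with $|H|>2r$ pass all checks within $H$, their letters agree on $H$ with some word in $\mathcal X$.*

*(iii) If $|J|\le r$, the law of the labels on $J$ in an encoding of $x$ depends only on $x_J$.*

*Proof.* Work over a prime field of order greater than $\max(n,|\mathcal X|)$. For each $\sigma\in\mathcal X$, independently draw a uniform polynomial $u_\sigma$ of degree at most $r$ with $u_\sigma(0)=1\{\sigma=x\}$. Put

$$\tilde u_\sigma(\zeta)=\{u_\sigma(\zeta)^2-u_\sigma(\zeta)\}/\zeta .$$

Given these, independently draw uniform symmetric bivariate polynomials $U_\sigma$ and $\tilde U_\sigma$ with $U_\sigma(0,\cdot)=u_\sigma$ and $\tilde U_\sigma(0,\cdot)=\tilde u_\sigma$. Their degrees in each variable are at most $r$ and $2r-1$ respectively. Label $j$ consists of the letter $x_j$ and the polynomials

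$$U_{\sigma j}=U_\sigma(j,\cdot),\qquad \tilde U_{\sigma j}=\tilde U_\sigma(j,\cdot),\qquad s_j=\sum_\sigma u_\sigma,\qquad o_j=\sum_{\sigma:\sigma_j=x_j}u_\sigma .$$

The label set consists of all tuples of a letter and polynomials with these degree bounds. The single checks are

$$s_j(0)=o_j(0)=1,\qquad U_{\sigma j}(0)^2-U_{\sigma j}(0)=j\,\tilde U_{\sigma j}(0).$$

The checks on an ordered pair $(j,l)$ are

$$U_{\sigma j}(l)=U_{\sigma l}(j),\quad \tilde U_{\sigma j}(l)=\tilde U_{\sigma l}(j),\quad s_j(l)=\sum_\sigma U_{\sigma l}(0),\quad o_j(l)=\sum_{\sigma:\sigma_j=x_j}U_{\sigma l}(0).$$

Property (i) is immediate.

For (ii), take $r+1$ points $l\in H$, with Lagrange coefficients $\alpha_l$ for evaluation at zero. For $j\in H$,

$$U_{\sigma j}(0)=\sum_l\alpha_lU_{\sigma j}(l)=\sum_l\alpha_lU_{\sigma l}(j).$$

So the values $U_{\sigma j}(0)$ lie on a polynomial $u_\sigma$ of degree at most $r$. Likewise, using $2r$ points, the values $\tilde U_{\sigma j}(0)$ lie on a polynomial $\tilde u_\sigma$ of degree at most $2r-1$.

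The identity $u_\sigma^2-u_\sigma=\zeta\tilde u_\sigma$ holds at more than $2r$ points, hence everywhere. Thus $u_\sigma(0)\in\{0,1\}$. The identities for $s_j$ and $o_j$ hold at more than $r$ points, hence at zero. The first shows that exactly one $\sigma$ has $u_\sigma(0)=1$. The second shows that this $\sigma$ has $\sigma_j=x_j$ for each $j\in H$.

For (iii), choose $g$ of degree at most $r$ that vanishes on $J$ and has $g(0)=1$. Suppose $x\ne x'$ agree on $J$. Subtracting $g$ from $u_x$ and adding it to $u_{x'}$ turns the law of $(u_\sigma)$ for $x$ into its law for $x'$. This changes neither the values of $u_\sigma,\tilde u_\sigma$ on $J$ nor the polynomials $s_j,o_j$ for $j\in J$.

It remains to see that the conditional law of the rows $U_{\sigma j}$, $j\in J$, depends on $u_\sigma$ only through its values on $J$. If $\delta$ vanishes on $J$, adding

$$\delta(\zeta)g(\zeta')+g(\zeta)\delta(\zeta')-\delta(0)g(\zeta)g(\zeta')$$

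maps the symmetric extensions of $u_\sigma$ bijectively to those of $u_\sigma+\delta$, and preserves those rows. The same argument applies to $\tilde U_\sigma$. ∎

The last lemma is a standard inclusion-exclusion fact.

**Lemma A.4.** *On a finite product space, let $(Q_J)_{|J|\le r}$ be probability laws that are consistent under marginalization. Then some signed measure has all the $Q_J$ as its marginals.*

*Proof.* Let $\delta$ be the point mass at a fixed point, and take

$$\sum_{|J|\le r}\ \sum_{I\subseteq J}(-1)^{|J\setminus I|}\,Q_I\otimes\delta_{I^c}.$$

Consider its marginal on $J_0$, where $|J_0|\le r$. If $J$ contains some $j\notin J_0$, the terms for $I$ and $I\cup\{j\}$ cancel. The terms with $J\subseteq J_0$ sum to $Q_{J_0}$ by inclusion-exclusion. ∎

### A.3 Theorem 3.1

*Proof.* Let $\chi_{J,z}(\omega)$ be the product, over $i\in J$, of the standardized mask indicator of $a_i$ if $z_i=1$ and of $b_i$ if $z_i=0$. These functions are orthonormal, and

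$$F(T,M)=\sum_{J,z}\chi_{J,z}(\omega)\,f_J(T)1\{T_J=z\}. \tag{2}$$

Averaging over $T$ expands $\mathrm{Bias}(y^\omega)$, and Parseval's identity gives the formula for $\beta_t^2$. The two inequalities follow on writing each summand as $\mathbf P(T_J=z)^2\,\mathbf E[f_J\mid T_J=z]^2$.

Finally, $\mathbf E[\chi_{J,z}\mid T,M]=\chi_J1\{T_J=z\}$. These functions are orthogonal. For $J\ne\emptyset$ their squared norms are at most $\max(p,1-p)$. So the best predictor of $\mathrm{Bias}(y^\omega)$ from $(T,M)$ has variance at most $\max(p,1-p)\beta_t^2$. ∎

### A.4 Theorem 3.2

*Proof.* Suppose $h(T)$ vanishes outside $\{T_J=z\}$, where $|J|=d+1$. We claim that every polynomial $g$ of degree at most $d$ satisfies

$$\|h\|^2\le2^{d+1}\pi_{d+1}^{-1}\|h-g\|^2. \tag{3}$$

Draw $T$ uniformly from $\{T_J=z\}$. Give each $i\in J$ a distinct partner outside $J$ in the opposite arm, uniformly at random. For $I\subseteq J$, obtain $T^I$ by swapping the members of $I$ with their partners. By symmetry, $T^I$ is uniform on $\{T_J=z^I\}$, where $z^I$ is $z$ flipped on $I$.

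As a function of the indicator vector of $I$, $g(T^I)$ has degree at most $d$. Its alternating sum over $I$ therefore vanishes. Also $h(T^I)=0$ for $I\ne\emptyset$. Hence

$$h(T)=\sum_{I\subseteq J}(-1)^{|I|}(h-g)(T^I).$$

By Cauchy–Schwarz,

$$\|h\|^2\le\mathbf E[h^2\mid T_J=z]\le2^{d+1}\sum_I\mathbf E[(h-g)^2\mid T_J=z^I],$$

which gives (3).

Since $D$ is linear in $T$, $e_d$ is also the distance from the adjustment to the polynomials of degree at most $d$. By (2) and orthonormality, $\mathbf E_\omega e_d(y^\omega)^2$ is the sum over $(J,z)$ of the squared distances from $f_J1\{T_J=z\}$ to these polynomials. Apply (3) to each term with $|J|>d$, using any $d+1$ elements of $J$, and sum. ∎

### A.5 Theorem 4.1

*Proof.* Given $(M,R)$, permuting within $R$ preserves the uniform law of $T$. So $(T^\rho,M)$ has the law of $(T,M)$, and $\mathbf ES_\rho F=\mu_t$ for every $\rho$. Since $\sum_jc_j=1$, we obtain $\mathbf E\hat\tau^*=\mathbf ED=\tau$.

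For the bound, write

$$F-\mu_t=\sum_{m=0}^dP_mF_m+G,\qquad G=\sum_{1\le|J|\le d}\chi_J\mathbf E[f_J\mid T_J]+\sum_{m>d}F_m .$$

Theorem 3.1 gives $\|G\|^2\le\beta_t^2/\pi_d+W_{d+1}(t)$. Each $S_\rho$ is a contraction that preserves constants. Thus $\widehat{\mathrm{Bias}}-\mu_t=S(F-\mu_t)$ and $\|SG\|\le\Lambda\|G\|$. Lemma A.2 bounds the remaining terms. The operators $SP_m$ involve neither the estimator nor the population, so neither does $\epsilon_n$. ∎

### A.6 Theorem 4.2

*Proof.* For fixed $t,k,d$, Theorem 4.1 and Assumptions 3 and 4 give

$$\limsup_n\sup\sqrt n\,\|\widehat{\mathrm{Bias}}-\mu_t\|\le\gamma\sqrt{C_t}\sum_{m\ge0}(1-t^2)^{m/2}+\Lambda\sqrt{C_tt^{d+1}} .$$

The left side does not depend on $d$, so we may let $d\to\infty$. We then choose $k=k(t)$ so that the bound is less than $t$. Letting $t_n\to0$ slowly enough, with $k_n=k(t_n)$, gives

$$\hat\tau^*=D+f_\emptyset-\mu_{t_n}+o(n^{-1/2}) \tag{4}$$

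in $L^2$, uniformly on $\mathcal Y_n$.

Averaging $D-\tau$ over masked populations multiplies it by $1-t$. Hence

$$D+f_\emptyset-\mu_t-\tau=\mathbf E_\omega\big[\hat\tau(T;y^\omega)-\mathbf E_T\hat\tau(T;y^\omega)\big]+t(D-\tau). \tag{5}$$

Assumptions 1 and 2 give $\|D-\tau\|=O(n^{-1/2})$. The first claim follows by Jensen's inequality.

Under Assumption 5, if $t_n$ decreases slowly enough, $f_\emptyset-\mu_{t_n}$ differs from $F(T,\emptyset)-\mathrm{Bias}(y)$ by $o(n^{-1/2})$ in $L^2$. Substituting in (4) proves the second claim. ∎

### A.7 Corollary 4.1

*Proof.* We may take $d\ge1$. All masked populations belong to $\mathcal Y_n$. Their biases are uniformly $o(n^{-1/2})$, which gives Assumption 3. Also $W_0(t)=O(1/n)$, and $W_{d+1}(t)=o(1/n)$ by Theorem 3.2. This gives Assumption 4.

Apply Theorem 4.2 and take $\delta_n=\sqrt{t_n}$. By Markov's inequality, more than $\delta_nn$ entries are masked with probability at most $2\delta_n$. Since $n\mathrm{Var}\,\hat\tau$ is uniformly bounded, the first claim follows.

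By (4) and (5), $\hat\tau^*-\tau=\mathbf E_\omega g_{y^\omega}+o(n^{-1/2})$ in $L^2$. Under the additional hypothesis, the right side is $g_y+o(n^{-1/2})$. ∎

### A.8 Corollary 4.2

*Proof.* Let $[\cdot]_\lambda$ denote truncation at $\pm\lambda/\sqrt n$. For fixed $\lambda$ and $t$, bounded convergence gives $n\|[F]_\lambda-[L_t]_\lambda\|^2\to0$. For the truncated adjustment we therefore have $nW_0\le\lambda^2$ and $n\beta_t^2\le nW_1\to0$. Theorem 4.1 with $d=0$ yields

$$\limsup_n\sqrt n\,\big\|\hat\tau^*-D-[L_t]_\lambda+\mathbf E[L_t]_\lambda\big\|\le\gamma\lambda .$$

Since $\mathbf EL_0=0$,

$$\big\|[L_t]_\lambda-\mathbf E[L_t]_\lambda-L_0\big\|\le\|L_t-L_0\|+\|[L_0]_\lambda-L_0\| .$$

We have $n\|L_t-L_0\|^2\le n^{-1}\sum_i(m_{i,t}-m_{i,0})^2$. Convex moments of a sample sum are no larger without replacement than with replacement [Hoe63, Theorem 4], so $n^2\mathbf EL_0^4=O(1)$. This gives $n\|[L_0]_\lambda-L_0\|^2=O(\lambda^{-2})$.

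Choosing $\lambda$ large, $t$ small and then $k$ large makes the total limiting error arbitrarily small. A diagonal argument finishes the proof. ∎

### A.9 Theorem 5.1

*Proof.* Put $r=n_A$ and $\ell=\lfloor(\log_6n)/20\rfloor$, so that $6^\ell\le n^{1/20}$. Let $q_m$ be the probability that $m$ given subjects are all treated. For large $n$, $q_m\ge6^{-m}$ whenever $m\le\ell$. Arrange the subjects on a cycle and write $[i,i+m)=\{i,\dots,i+m-1\}$.

**The populations.** Work over a prime field of order greater than $n$. Given signs $v\in\{\pm1\}^n$, independently draw, for each $i$ and each $1\le m\le\ell$, a uniform polynomial $\phi_{i,m}$ of degree less than $\lceil m/2\rceil$ with $\phi_{i,m}(0)=v_i$. For $0\le j<m$, give subject $i+j$ the share $\phi_{i,m}(j+1)$.

Let $x_j$ list the shares of subject $j$. It includes $v_j$, from the case $m=1$. Let $\mathcal X$ be the set of words $x$ that can arise when $\sum_iv_i=0$.

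Encode $\mathcal X$ by Lemma A.3. Represent the possible labels of subject $j$ by distinct real numbers, each within $n^{-2}$ of the sign $v_j$ that the label displays. Let $\mathcal Y_n$ consist of the populations in which $b=0$ and $a$ represents an encoding of a word in $\mathcal X$. On this class, $|\tau|\le n^{-2}$.

Say that a set $H$ *opens* $i$ if it contains at least half of $[i,i+m)$ for some $m\le\ell$. In that case the shares held by $H$ determine $v_i$. Otherwise its shares of $v_i$ are uniform, whatever $v_i$ is. We claim that

$$H\text{ opens at most }2(|H|+\ell)\text{ subjects.} \tag{6}$$

To see this, scan $i=1,\dots,n$. Whenever $i$ is opened and not yet covered, select an interval that opens it. Viewed in $\{1,\dots,n+\ell\}$, the selected intervals are disjoint. They cover every opened subject, and at least half of each lies in the periodic extension of $H$.

**The estimator.** Consider an arbitrary vector $a$. Call $i$ *blank* if $a_i=0$. For blank $i$, let $I_i$ be the shortest interval $[i,i+m)$ with $m\le\ell$ that is at least half nonblank, if there is one. Interpolate the first $\lceil m/2\rceil$ nonblank shares of $\phi_{i,m}$ in $I_i$, and let $\hat v_i$ be the resulting value at zero. Set $\hat v_i=0$ if the outcomes cannot be read as labels or the value is not $\pm1$.

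A *defect* is a set of one of three kinds:

- a nonblank subject whose outcome is not a label or fails a single check;
- a pair of subjects whose labels fail a pair check;
- an interval $[i,i+\ell)$ such that $i$ is blank and $I_i$ does not exist.

Define

$$\hat m=-\frac1n\sum_{i\text{ blank},\ I_i\text{ exists}}\hat v_i\,\frac{1\{I_i\subseteq[A]\}}{q_{|I_i|}} .$$

Let $\mathcal E$ be the event that no defect is contained in $[A]$. Put $\hat\tau=\hat m-\bar b_B$ on $\mathcal E$, and $\hat\tau=D$ otherwise. Both $\hat m$ and $\mathcal E$ are determined by the treated subjects' data.

**Part (a).** Let $G=\hat m-\sum_iT_ia_i/n_A$. The bias is $\mathbf E[G1_{\mathcal E}]$, and $|G|\le6^\ell+2$.

Take a maximal family of disjoint defects. Suppose first that it has at least $n^{1/10}$ members. The coordinates of $T$ are negatively associated [JP83]. In particular, decreasing events on disjoint sets of coordinates have joint probability at most the product of their probabilities. Thus

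$$\mathbf P(\mathcal E)\le(1-6^{-\ell})^{n^{1/10}}\le\exp(-n^{1/20}),$$

and (a) follows in this case.

Otherwise let $N$ be the union of the family, and let $N'$ be the set of subjects within distance $\ell$ of $N$. Every defect meets $N$, and $|N'|=O(\ell^2n^{1/10})$. Let $H$ be the set of nonblank subjects outside $N$. Their labels pass all checks within $H$.

Every $i\notin N'$ is opened by $H$. Indeed, either $i\in H$, or $i$ is blank and $I_i$ exists and misses $N$. By (6), $|H|>2r$ for large $n$. Lemma A.3(ii) supplies a word in $\mathcal X$ that agrees with the labels on $H$. Let $v$ be its signs.

For $i\notin N'$, we have $|a_i-v_i|\le n^{-2}$ if $i$ is nonblank, and $\hat v_i=v_i$ if $i$ is blank. Since $\sum_iv_i=0$,

$$|\mathbf EG|=\frac1n\Big|\sum_{i\text{ blank},\ I_i\text{ exists}}\hat v_i+\sum_ia_i\Big|=O(\ell^2n^{-9/10}). \tag{7}$$

Now condition on $T_{N'}=z$. Every defect either lies in $N'$ or is a pair with one member in $N'$. So either $\mathcal E$ is impossible, or it says that no member of a certain set $O_z$ outside $N'$ is treated. If $|O_z|>n^{1/10}$, its conditional probability is at most $(5/6)^{n^{1/10}}$, which is negligible. In the remaining case, $\mathcal E\cap\{T_{N'}=z\}$ fixes the values of $s=O(\ell^2n^{1/10})$ coordinates and imposes no other restriction.

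The law of $T$ given such an event can be coupled with its unconditional law so that at most $2s$ coordinates differ. To do so, overwrite the fixed coordinates, then restore the treated count by uniformly chosen flips elsewhere. One flip changes $G$ by at most $(\ell6^\ell+10)/n$. Together with (7), this shows that the mean of $G$ on each such event is $O(\ell^3n^{-17/20})$. Summing over $z$ proves (a).

**Parts (b) and (c).** A population in $\mathcal Y_n$ has no blanks and no defects, so $\hat\tau=0$. After masking, only interval defects can occur. Their probability is at most $n(2\sqrt t)^\ell$. This is at most $n^{-2}$ for all $t\le t_0$, if $t_0$ is a small enough absolute constant.

Let $\psi_{i,m}(M)$ indicate that $[i,i+m)$ is the shortest interval starting at $i$ that is at least half outside $M$. Thus $\psi_{i,1}=1\{i\notin M\}$. Put

$$Z_{i,m}=\frac{1\{[i,i+m)\subseteq[A]\}}{q_m}-1,\qquad G_m=-\frac1n\sum_iv_i\psi_{i,m}Z_{i,m}.$$

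When there is no defect, $\sum_m\psi_{i,m}=1$ for each $i$. Using $\sum_iv_i=0$, we obtain

$$F=\sum_{m=1}^\ell G_m+o(n^{-1/2}),\qquad \hat\tau-\tau=\sum_{m=2}^\ell G_m+o(n^{-1/2}). \tag{8}$$

The second formula refers to the population with blank set $M$. The remainders are $O(n^{-2})$ when there is no defect and $O(6^\ell)$ otherwise, so (8) holds in $L^2$ uniformly.

Fix $m$. The covariance of $Z_{i,m}$ and $Z_{j,m}$ is at most $6^m$ in absolute value if the intervals overlap. Otherwise it is $q_{2m}/q_m^2-1=O(m^2/n)$. By its row sums, the covariance matrix has operator norm at most $C9^m$. Let a superscript $\ge d$ denote the part of degree at least $d$ in the $\chi_i$. Then

$$\sqrt n\,\|G_m^{\ge d}\|\le C3^m\|\psi_{1,m}^{\ge d}\| .$$

For $m\ge2$, $\psi_{1,m}=1$ requires at least $m/2$ blanks, so $\|\psi_{1,m}\|^2\le2^mt^{m/2}$. Also, $\psi_{1,m}$ depends on $m$ coordinates and $\mathbf E|\chi_i|\le2\sqrt t$, so $\|\psi_{1,m}^{\ge d}\|^2\le2^m(4t)^d$.

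The first bound gives

$$\sqrt n\sum_{m\ge2}\|G_m\|\le C\sum_{m\ge2}(5t^{1/4})^m\le C'\sqrt t .$$

This proves (b). With $\sqrt n\|G_1\|\le C$, it also gives $nW_0=O(1)$. For $d\ge1$, use the second bound when $m\le2d$ and the first when $m>2d$:

$$\sqrt{nW_d(t)}\le C\sum_{m\le2d}5^m(4t)^{d/2}+C\sum_{m>2d}(5t^{1/4})^m+o(1)\le C'(C't)^{d/2}+o(1).$$

Assumptions 1 and 2 are immediate, and Assumption 3 follows from (a). Assumption 5 follows from (b) and the identity

$$f_\emptyset-F(\cdot,\emptyset)=\mathbf E_\omega(\hat\tau-\tau)(y^\omega)-(\hat\tau-\tau)(y)+t(D-\tau).$$

**Part (d).** Let $\Pi_0$ and $\Pi_1$ be the laws of $(v,x)$ when $v$ is uniform among vectors with $n/2$ and $n/2+1$ plus signs respectively.

Fix $J$ with $|J|\le r$. By (6), $J$ opens at most $0.45n$ subjects. The law of $x_J$ given $v$ depends only on their signs. If these comprise $s_+$ plus signs and $s_-$ minus signs, their likelihood ratio under $\Pi_1$ against $\Pi_0$ is

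$$\frac{n/2+1}{n/2+1-s_+}\cdot\frac{n/2-s_-}{n/2}=1+\frac{s_+-s_--2s_-/n}{n/2+1-s_+}.$$

The last denominator is at least $n/20$, and $\mathbf E_{\Pi_0}(s_+-s_-)^2\le n$. So the law of $x_J$ under $\Pi_1$ is absolutely continuous with respect to its law under $\Pi_0$, with $\chi^2$ divergence at most $C/n$.

For $e=0,1$, define $Q_J^e$ as follows. Draw $x_J$ from $\Pi_e$, extend it to any word in $\mathcal X$, encode that word, and keep the labels on $J$. An extension exists by absolute continuity. Its choice is immaterial by Lemma A.3(iii). Each family $(Q_J^e)_{|J|\le r}$ is therefore consistent under marginalization. Both families use the same conditional law of the labels given $x_J$, so

$$\chi^2(Q_J^1\,\|\,Q_J^0)\le C/n .$$

Let $\tilde\tau$ be exactly unbiased. When $b=0$ and $[A]=J$, write its value as $g_J(a_J)$. For every vector $a$ of represented labels, whether or not it passes the checks,

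$$\binom nr^{-1}\sum_{|J|=r}g_J(a_J)=\frac1n\sum_ia_i .$$

Integrate this identity against the signed measures that Lemma A.4 provides for the two families, and subtract:

$$\binom nr^{-1}\sum_{|J|=r}\int g_J\,d(Q_J^1-Q_J^0)=\frac2n+O(n^{-2}).$$

As in the Chapman–Robbins bound [CR51], Cauchy–Schwarz gives

$$\Big\{\frac2n+O(n^{-2})\Big\}^2\le\frac Cn\binom nr^{-1}\sum_{|J|=r}\int g_J^2\,dQ_J^0 .$$

The $Q_J^0$ are the marginals of a probability law on $\mathcal Y_n$. The average of $\mathbf E_y\tilde\tau^2$ under that law is thus at least $c'/n$. Since $|\mathbf E_y\tilde\tau|=|\tau|\le n^{-2}$ on $\mathcal Y_n$, (d) follows. ∎

## References

[AGJJ25] A. Abadie, M. Ghadiri, A. Jadbabaie and M. JafariNodeh. Unbiased regression-adjusted estimation of average treatment effects in randomized controlled trials. arXiv:2511.03236, 2025.

[AM13] P. M. Aronow and J. A. Middleton. A class of unbiased estimators of the average treatment effect in randomized experiments. *Journal of Causal Inference*, 2013.

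[BGW88] M. Ben-Or, S. Goldwasser and A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. *STOC*, 1988.

[CMA21] H. Chang, J. A. Middleton and P. M. Aronow. Exact bias correction for linear adjustment of randomized controlled trials. arXiv:2110.08425, 2021.

[CMO23] H. D. Chiang, Y. Matsushita and T. Otsu. Regression adjustment in completely randomized experiments with many covariates. arXiv:2302.00469, 2023.

[CR51] D. G. Chapman and H. Robbins. Minimum variance estimation without regularity assumptions. *Annals of Mathematical Statistics*, 1951.

[CS94] J. R. Cook and L. A. Stefanski. Simulation-extrapolation estimation in parametric measurement error models. *Journal of the American Statistical Association*, 1994.

[Dia88] P. Diaconis. *Group Representations in Probability and Statistics*. IMS, 1988.

[Fil16] Y. Filmus. An orthogonal basis for functions over a slice of the Boolean hypercube. *Electronic Journal of Combinatorics*, 2016.

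[Fre08a] D. A. Freedman. On regression adjustments to experimental data. *Advances in Applied Mathematics*, 2008.

[Fre08b] D. A. Freedman. Randomization does not justify logistic regression. *Statistical Science*, 2008.

[GB23] K. Guo and G. Basse. The generalized Oaxaca-Blinder estimator. *Journal of the American Statistical Association*, 2023.

[Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

[IKOS07] Y. Ishai, E. Kushilevitz, R. Ostrovsky and A. Sahai. Zero-knowledge from secure multiparty computation. *STOC*, 2007.

[JP83] K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Annals of Statistics*, 1983.

[KA26] V. Karwa and E. M. Airoldi. Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560, 2026.

[Kla87] C. A. J. Klaassen. Consistent estimation of the influence function of locally asymptotically linear estimators. *Annals of Statistics*, 1987.

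[LD21] L. Lei and P. Ding. Regression adjustment in completely randomized experiments with a diverging number of covariates. *Biometrika*, 2021.

[Lin13] W. Lin. Agnostic notes on regression adjustments to experimental data: reexamining Freedman's critique. *Annals of Applied Statistics*, 2013.

[LSLD25] X. Lu, L. Shi, H. Liu and P. Ding. Conditional cross-fitting for unbiased machine-learning-assisted covariate adjustment in randomized experiments. Preprint, 2025.

[PW26] B. Park and S. Wager. Neyman jackknife: design-based variance estimation for causal inference under interference. arXiv:2604.24017, 2026.

[Sha79] A. Shamir. How to share a secret. *Communications of the ACM*, 1979.

[Spi25] J. Spiess. Optimal estimation when researcher and social preferences are misaligned. *Econometrica*, 2025.

[SZ20] L. Sanguiao Sande and L.-C. Zhang. Design-unbiased statistical learning in survey sampling. arXiv:2003.11423, 2020.

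[WGB18] E. Wu and J. A. Gagnon-Bartsch. The LOOP estimator: adjusting for covariates in randomized experiments. *Evaluation Review*, 2018.

[ZWR+26] S. Zhao, X. Wang, Y. Ren, H. Zhao, H. Lu and L. Liu. Adjusting for many covariates in randomized clinical trials with GLMs: bias reduction by jackknife and practical guidance. arXiv:2609.13736, 2026.
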